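# Stability and extension of the characterization of correlation-based measures of concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofert and Koike (2019) determined the pairs of quantile functions for which the correlation of transformed ranks is a measure of concordance. We strengthen their characterization to a quantitative theorem for arbitrary measurable transforms of finite, positive variance. If such a correlation has defect $\varepsilon$ in Scarsini's axioms, then it differs by at most $15\varepsilon$, on every copula, from an explicit transformed rank correlation coefficient that satisfies the axioms exactly. The linear rate is optimal. Under a bound in $L^p$, $p>2$, we also recover the transforms themselves, with the optimal exponent $(p-2)/(2p-2)$. We then give necessary and sufficient conditions for transforms of $n$ independent observations, a class which contains Kendall's tau. For $n=2$ these conditions are optimal transport inequalities, but no stability bound with a power rate holds uniformly over square-integrable transforms. For step transforms, the conditions can be checked in polynomial time if $n\le2$ and are coNP-hard to check if $n\ge3$.

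**Keywords.** Measures of concordance, transformed rank correlation coefficients, stability, rearrangement, checkerboard copulas, optimal transport.

## 1 Introduction

Dependence between two risks is often summarized by transforming their ranks and computing Pearson's correlation coefficient $\rho$. If the risks have copula $C$, this gives
$$\kappa_{g_1,g_2}(C)=\rho(g_1(U),g_2(V)),\qquad (U,V)\sim C.\tag{1}$$
Spearman's rho, Blomqvist's beta and van der Waerden's coefficient have this form. They are measures of concordance in the sense of Scarsini (1984), but most choices of $g_1$ and $g_2$ do not lead to one.

Hofert and Koike (2019, Theorem 1) treated quantile functions $g_j=G_j^{-1}$. They proved that (1) is a measure of concordance exactly when $G_1$ and $G_2$ are location-scale transforms of one non-degenerate symmetric distribution $G$ with finite variance. Such a $G$ is called *concordance inducing*, and the resulting *$G$-transformed rank correlation coefficient* is written $\kappa_G$. Koike and Hofert (2023, Theorem 3.4) reached the same class from left-continuous transforms whose discontinuities form a discrete set. To our knowledge, this is the most general version available. Measures of concordance of degree one and two, not necessarily correlations, were described by Edwards and Taylor (2009) and Koike and Tsunekawa (2026).

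These results apply only when the axioms hold exactly. Yet non-monotone transforms are used on purpose, for robustness by Raymaekers and Rousseeuw (2021) and for detecting non-monotone dependence by McNeil et al. (2025). The known characterizations do not distinguish a slight violation of the axioms from a severe one. Moreover, (1) excludes Kendall's tau, as Hofert and Koike (2019) point out.

We address three questions.

1. If (1) nearly satisfies the axioms, must it be close to some $\kappa_G$, and at what rate? (See Sections 2.1 and 2.2.)
2. Must the transforms then be close to a quantile function? (See Section 2.3.)
3. What remains of the characterization when the transforms depend on several observations? (See Section 3.)

Our main result, Theorem 1, answers the first question with a linear rate and an absolute constant, for all transforms for which (1) is defined. Its zero-defect case contains both earlier characterizations.

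## 2 Stability of correlation-based measures of concordance

Let $\mathcal C$ be the set of bivariate copulas, with the pointwise order $\preceq$. Write $M$, $W$ and $\Pi$ for the comonotone, countermonotone and independence copulas. Let $D_4$ be the group of the eight symmetries of the unit square. For $\xi\in D_4$, let $C^\xi$ be the copula of $\xi(U,V)$. Put $\chi(\xi)=-1$ if $\xi$ reflects exactly one coordinate, and $\chi(\xi)=1$ otherwise. The map $C\mapsto C^\xi$ preserves $\preceq$ if $\chi(\xi)=1$ and reverses it otherwise.

A map $\kappa:\mathcal C\to\mathbb R$ is a *measure of concordance* if

- $\kappa(M)=1$ and $\kappa(W)=-1$;
- $\kappa(C^\xi)=\chi(\xi)\kappa(C)$ for all $\xi$ and $C$;
- $\kappa$ is *coherent*, that is, increasing for $\preceq$;
- $\kappa$ is continuous under pointwise convergence.

Denote the set of these maps by $\mathcal M$, and put $\|\kappa\|_{\mathcal C}=\sup_C|\kappa(C)|$.

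**Definition 1 (Defect).** The *defect* $\varepsilon(\kappa)$ of a map $\kappa:\mathcal C\to[-1,1]$ is the smallest $\varepsilon\ge0$ such that

- (D1) $\kappa(M)\ge1-\varepsilon$ and $\kappa(W)\le-1+\varepsilon$;
- (D2) $|\kappa(C)-\chi(\xi)\kappa(C^\xi)|\le2\varepsilon$ for all $\xi$ and $C$;
- (D3) $\kappa(C)\le\kappa(C')+2\varepsilon$ whenever $C\preceq C'$.

Each evaluation of $\kappa$ is thus allowed an error of $\varepsilon$. In particular,
$$\varepsilon(\kappa)\le\|\kappa-\kappa'\|_{\mathcal C}\qquad\text{for all }\kappa'\in\mathcal M.\tag{2}$$

A *transform* is a Borel function on $(0,1)$ with finite, positive variance under the uniform distribution. This is exactly what (1) requires. We may assume that transforms are *standardized* to mean zero and variance one. A function $h$ is *odd* if $h(1-u)=-h(u)$ almost everywhere. We use the notation
$$\sigma(u)=\operatorname{sgn}(u-1/2),\qquad \omega(u)=2\min(u,1-u),\qquad b_h(C)=\mathbb E[h(U)h(V)].$$
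The Cauchy–Schwarz inequality gives
$$\|b_h\|_{\mathcal C}\le\|h\|_2^2,\qquad \|b_h-b_{h'}\|_{\mathcal C}\le(\|h\|_2+\|h'\|_2)\|h-h'\|_2.\tag{3}$$

### 2.1 A dimension-free rearrangement inequality

Hofert and Koike (2019, Proposition 1) detect non-monotonicity by moving mass among four small squares. The effect of such a move vanishes as the squares shrink. A uniform estimate requires many moves at once, within the limits set by the uniform margins. We first solve this problem for matrices.

On $\mathbb R^m$, put $\langle x,y\rangle=m^{-1}\sum_i x_iy_i$. Let $\mathcal S$ be the set of real $m\times m$ matrices whose absolute row sums and absolute column sums are at most one, and let
$$\mathcal S_+=\Bigl\{S\in\mathcal S:\ \sum_{i\le k,\,j\le l}S_{ij}\ge0\text{ for all }k,l\Bigr\}.$$

**Proposition 1 (Rearrangement of a nearly coherent quadratic form).** Let $f\in\mathbb R^m$ and $\eta=\max_{S\in\mathcal S_+}(-\langle f,Sf\rangle)$. Let $a=(|f_1|,\dots,|f_m|)$, and let $a^*$ be its decreasing rearrangement. Then

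1. $|\langle f,Sf\rangle-\langle a^*,Sa^*\rangle|\le8\eta$ for all $S\in\mathcal S$;
2. $\langle a-a^*,a-a^*\rangle\le6\eta$;
3. $\langle f^+,\mathbf 1\rangle\langle f^-,\mathbf 1\rangle\le\eta/2$, where $f^\pm$ are the positive and negative parts of $f$.

*Proof.* *Step 1: signs.* Every entrywise non-negative member of $\mathcal S$ lies in $\mathcal S_+$. The matrix with entries $m^{-1}1_{\{f_if_j<0\}}$ gives 3. For $S\in\mathcal S$, the matrix $S'_{ij}=|S_{ij}|1_{\{f_if_j<0\}}$ gives
$$|\langle f,Sf\rangle-\langle a,Sa\rangle|\le-2\langle f,S'f\rangle\le2\eta.\tag{4}$$

*Step 2: duality.* Define the permutation-invariant seminorm $\nu(x)=\max_{S\in\mathcal S}\langle x,Sa\rangle$. Let $\mathcal H=\{h:h_1\ge\dots\ge h_m\ge0\}$. We claim that
$$\inf_{h\in\mathcal H}\nu(a-h)\le\tfrac32\eta.\tag{5}$$
The set $\mathcal Sa$ is compact and convex, $\mathcal H$ is convex, and $\langle a-h,\psi\rangle$ is affine in each variable. The minimax theorem therefore allows us to exchange the infimum and the maximum. Since $\mathcal H$ is the cone generated by the vectors $e_1+\dots+e_l$, the left-hand side of (5) equals
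$$\max\{\langle a,\psi\rangle:\ \psi\in\mathcal Sa,\ \psi_1+\dots+\psi_l\le0\text{ for all }l\}.$$

Fix such a $\psi=Sa$. By the condition on partial sums, we can go from left to right and offset each positive entry against unused negative mass at earlier indices. This gives numbers $\gamma_{ik}\ge0$, non-zero only if $i<k$ and $\psi_i<0<\psi_k$, such that
$$\sum_i\gamma_{ik}=\psi_k^+,\qquad\sum_k\gamma_{ik}\le\psi_i^-.$$
Let $\mathcal V$ be the set of pairs $(i,k)$ with $\gamma_{ik}>0$ and $a_i<a_k$. Since $a\ge0$,
$$m\langle a,\psi\rangle\le\sum_{(i,k)\in\mathcal V}\gamma_{ik}(a_k-a_i).\tag{6}$$
Also, for each index $p$, the sum of $\gamma_{ik}$ over the pairs containing $p$ is at most $|\psi_p|$.

*Step 3: one matrix for all violations.* For $(i,k)\in\mathcal V$, let $\ell=\ell(i,k)\in\{i,k\}$ be an index with $|\psi_\ell|=\max(|\psi_i|,|\psi_k|)$. Put
$$\mu_{ikj}=\gamma_{ik}\frac{|S_{\ell j}|}{|\psi_\ell|},\qquad j=1,\dots,m.$$
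With pairs restricted to $\mathcal V$, we have
$$\sum_j\mu_{ikj}a_j\ge\gamma_{ik},\qquad \sum_{(i,k)\ni p}\ \sum_j\mu_{ikj}\le1,\qquad\sum_{(i,k)}\mu_{ikj}\le1.\tag{7}$$
The first inequality follows from $|\psi_\ell|\le\sum_j|S_{\ell j}|a_j$. The second holds because $\sum_j\mu_{ikj}\le\gamma_{ik}/|\psi_p|$ for each pair containing $p$. For the third, group the pairs according to $p=\ell(i,k)$. Each group contributes at most $|S_{pj}|$, and $\sum_p|S_{pj}|\le1$.

Choose signs $s_{kj}\in\{-1,1\}$ with $s_{kj}f_kf_j=a_ka_j$, and define
$$D=\sum_{(i,k)\in\mathcal V}\ \sum_j\mu_{ikj}(e_i-s_{kj}e_k)e_j^\top.$$
Because $i<k$, the partial sums of $e_i-s_{kj}e_k$ are non-negative for either sign. By (7), the absolute row sums of $D$ are at most one and its absolute column sums are at most two. Hence $(D+D^\top)/3\in\mathcal S_+$, so that $-\langle f,Df\rangle\le3\eta/2$. On the other hand, (6) and (7) give
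$$-m\langle f,Df\rangle=\sum\mu_{ikj}(a_ka_j-f_if_j)\ge\sum\mu_{ikj}a_j(a_k-a_i)\ge m\langle a,\psi\rangle.$$
This proves (5).

*Step 4: sorting.* Let $h\in\mathcal H$, and suppose that $i<k$ and $a_i<a_k$. Exchanging $a_i$ and $a_k$ replaces two entries of $a-h$ by two numbers which lie between them and have the same sum. The new vector is a convex combination of $a-h$ and a permutation of it, so $\nu$ does not increase. Finitely many exchanges sort $a$. Keeping $\nu$ fixed throughout, we obtain $\nu(a^*-h)\le\nu(a-h)$. The triangle inequality and (5) yield
$$\nu(a-a^*)\le3\eta.$$

Since $\langle a,a\rangle=\langle a^*,a^*\rangle$, we have $\langle a-a^*,a-a^*\rangle=2\langle a-a^*,a\rangle\le6\eta$, which is 2. Finally, both $Sa$ and $S^\top a^*$ belong to $\mathcal Sa$ when $S\in\mathcal S$. Thus
$$|\langle a,Sa\rangle-\langle a^*,Sa^*\rangle|=|\langle a-a^*,Sa+S^\top a^*\rangle|\le6\eta.$$
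Together with (4), this proves 1. ∎

**Remark 1 (Related techniques).** Bounding the distance to monotone functions through matchings of violated pairs is an established idea in property testing; see Berman et al. (2014) for the $L^1$ distance. The additional difficulty in Step 3 is that the seminorm depends on $f$, and that the pairs compete for the columns of a single matrix. Step 4 uses the classical fact that sorting reduces the distance to a monotone target; see Chernozhukov et al. (2009).

### 2.2 Stability of the measure

For standardized transforms $g_1,g_2$, define
$$o_j(u)=\frac{g_j(u)-g_j(1-u)}2,\qquad o=\frac{o_1+o_2}2.\tag{8}$$
Let $q$ be the quantile function of $o(U)$. Unless $o=0$ almost everywhere, the distribution $G$ of $o(U)$ is concordance inducing. In the exceptional case, let $G$ be any concordance-inducing distribution.

**Theorem 1 (Quantitative characterization of correlation-based measures of concordance).** Let $g_1,g_2$ be arbitrary standardized transforms, let $\varepsilon=\varepsilon(\kappa_{g_1,g_2})$, and let $G$ be as above. Then
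$$\varepsilon\ \le\ \inf_{\kappa'\in\mathcal M}\|\kappa_{g_1,g_2}-\kappa'\|_{\mathcal C}\ \le\ \|\kappa_{g_1,g_2}-\kappa_G\|_{\mathcal C}\ \le\ 15\,\varepsilon.$$

*Proof.* The first inequality is (2). The second holds because $\kappa_G\in\mathcal M$, by the sufficiency part of Hofert and Koike (2019, Theorem 1). We prove the third, writing $\kappa=\kappa_{g_1,g_2}$.

*Step 1: reduction to one odd transform.* Let $r=(o_1-o_2)/2$. Averaging over $D_4$, a standard device (see Fuchs and Schmidt, 2014), gives
$$\bar\kappa(C):=\frac18\sum_{\xi}\chi(\xi)\kappa(C^\xi)=\frac12\mathbb E[o_1(U)o_2(V)+o_2(U)o_1(V)]=b_o(C)-b_r(C).$$
By (D2), $\|\kappa-\bar\kappa\|_{\mathcal C}\le2\varepsilon$. Each map $C\mapsto\chi(\xi)\kappa(C^\xi)$ satisfies (D3), and hence so does $\bar\kappa$. By (D1),
$$\|o\|_2^2-\|r\|_2^2=\bar\kappa(M)=\frac{\kappa(M)-\kappa(W)}2\ge1-\varepsilon.\tag{9}$$
Moreover, $\|o\|_2^2+\|r\|_2^2=(\|o_1\|_2^2+\|o_2\|_2^2)/2\le1$. Therefore $\|r\|_2^2\le\varepsilon/2$, and
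$$b_o(C)\le b_o(C')+3\varepsilon\qquad\text{whenever }C\preceq C'.\tag{10}$$
If $o=0$, then (9) gives $\varepsilon\ge1$ and the assertion is trivial. Assume from now on that $o\ne0$.

*Step 2: from copulas to matrices.* Fix $m$. For $i=1,\dots,m$, let $I_i^-=(\frac{i-1}{2m},\frac i{2m})$ and $I_i^+=1-I_i^-$. Let $f_i$ be the average of $o$ over $I_i^+$, and let $o^{(m)}$ equal $\pm f_i$ on $I_i^\pm$. For a copula $C$, define
$$S(C)_{ij}=m\sum_{s,t\in\{-1,1\}}st\,\mathbb P(U\in I_i^s,\ V\in I_j^t).$$
The uniform margins imply $S(C)\in\mathcal S$, and
$$b_{o^{(m)}}(C)=\langle f,S(C)f\rangle.\tag{11}$$

*Step 3: from matrices to ordered copulas.* Let $S\in\mathcal S_+$. There is a doubly stochastic matrix $A$ with $A_{ij}\ge|S_{ij}|$. Indeed, if $(|S_{ij}|)$ is not already doubly stochastic, add the outer product of its row deficits and column deficits, divided by the total deficit.

Let $C_+$ and $C_-$ spread the mass $(A_{ij}\pm st\,S_{ij})/(4m)$ uniformly over $I_i^s\times I_j^t$. These are copulas, and $S(C_\pm)=\pm S$. For $0\le k,l\le m$, take $u\in\{\frac k{2m},1-\frac k{2m}\}$ and $v\in\{\frac l{2m},1-\frac l{2m}\}$. Contributions of mirror-image cells cancel, and we obtain
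$$C_+(u,v)-C_-(u,v)=\frac1{2m}\sum_{i\le k,\,j\le l}S_{ij}\ge0.$$
The difference is bilinear on each cell, so $C_-\preceq C_+$. Since the densities are constant on cells, $b_o(C_\pm)=b_{o^{(m)}}(C_\pm)=\pm\langle f,Sf\rangle$. By (10), the number $\eta$ of Proposition 1 is thus at most $3\varepsilon/2$.

*Step 4: passage to the limit.* The quantile function $q^{(m)}$ of $o^{(m)}(U)$ equals $\pm a_i^*$ on $I_i^\pm$. Proposition 1, with (11) and its analogue for $q^{(m)}$, gives
$$\|b_{o^{(m)}}-b_{q^{(m)}}\|_{\mathcal C}\le12\varepsilon.$$
The cell averages $o^{(m)}$ converge to $o$ in $L^2$. Also $\|q^{(m)}-q\|_2\le\|o^{(m)}-o\|_2$, because the comonotone coupling minimizes the $L^2$ distance. By (3),
$$\|b_o-b_q\|_{\mathcal C}\le12\varepsilon.$$
Now $b_q=\|o\|_2^2\kappa_G$, so
$$\kappa-\kappa_G=(\kappa-\bar\kappa)+(b_o-b_q)-b_r-(1-\|o\|_2^2)\kappa_G.$$
The first two terms have norms at most $2\varepsilon$ and $12\varepsilon$. By (9), the norms of the last two add up to at most $\varepsilon$. ∎

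The lower bound shows that the order $\varepsilon$ is exact for every pair of transforms. Up to the factor $15$, sorting the function $o$ approximates $\kappa_{g_1,g_2}$ as well as any measure of concordance can.

**Remark 2 (Matrices and approximation).** Consider a random vector of any dimension with continuous margins. By Theorem 1, its matrix of pairwise coefficients $\kappa_{g_1,g_2}$ is entrywise within $15\varepsilon$ of its $\kappa_G$-matrix. Also, if some $\kappa'\in\mathcal M$ is within $\delta$ of a correlation (1), then it is within $16\delta$ of some $\kappa_G\in\mathcal M$.

### 2.3 Stability of the transforms

Closeness of the coefficients does not by itself give closeness of the transforms. The rate depends on their integrability.

**Theorem 2 (Recovery of the transforms).** Let $g_1,g_2,\varepsilon$ and $q$ be as in Section 2.2.

1. The map $\kappa_{g_1,g_2}$ is a measure of concordance if and only if, for some concordance-inducing $G$ and some $s\in\{-1,1\}$, we have $g_1=g_2=sG^{-1}$ almost everywhere.
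2. Let $2<p\le\infty$ and $\|g_1\|_p,\|g_2\|_p\le B$. Put $\theta=(p-2)/(2p-2)$, with $\theta=1/2$ for $p=\infty$. Then there is an $s\in\{-1,1\}$ such that
$$\|g_j-sq\|_2\le9B^2\varepsilon^\theta,\qquad j=1,2.$$

*Proof.* Since $B\ge1$ and $\|g_j-sq\|_2\le2$, we may assume $\varepsilon\le1/2$. Put $F=\sigma o$. Apply parts 2 and 3 of Proposition 1 to the vector $f$ in the preceding proof, and let $m\to\infty$. This gives
$$\bigl\|\sigma|o|-q\bigr\|_2^2\le9\varepsilon,\qquad\|F^+\|_1\|F^-\|_1\le\varepsilon.\tag{12}$$
By (8) and (9),
$$\|g_1-o\|_2^2+\|g_2-o\|_2^2=2-2\|o\|_2^2\le2\varepsilon.$$
Since $\|o\mp\sigma|o|\|_2=2\|F^\mp\|_2$, it follows that
$$\|g_j\mp q\|_2\le5\sqrt\varepsilon+2\|F^\mp\|_2.\tag{13}$$

If $\varepsilon=0$, then one of $F^+$ and $F^-$ vanishes by (12), and (13) proves necessity in 1. Sufficiency holds because $\kappa_G\in\mathcal M$.

For 2, Hölder's inequality gives $\|F^\pm\|_2\le\|F^\pm\|_1^\theta B^{1-\theta}$. Hence $\|F^+\|_2\|F^-\|_2\le B^2\varepsilon^\theta$. The larger factor is at least $1/2$, since $\|F\|_2^2\ge1/2$ by (9). The smaller factor is therefore at most $2B^2\varepsilon^\theta$. Now use (13) and $\sqrt\varepsilon\le\varepsilon^\theta$. ∎

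Part 1 removes the remaining regularity assumptions from Koike and Hofert (2023, Theorem 3.4). The next example shows that the exponent in part 2 is optimal for every $p$.

**Example 1 (Reversed tails).** Let $2\le p\le\infty$ and $0<t<1/2$. Put
$$h_0=\sigma1_{\{\omega>t\}},\qquad h_1=t^{-1/p}\sigma1_{\{\omega\le t\}},\qquad c^2=1-t+t^{1-2/p}\in[1,2].$$
The transforms $g=(h_0-h_1)/c$ and $g'=(h_0+h_1)/c$ are standardized, and $\|g\|_p\le2$. Since $g'$ is odd and increasing, (2) gives
$$\varepsilon(\kappa_{g,g})\le\|b_g-b_{g'}\|_{\mathcal C}\le4\|h_1\|_1=4t^{1-1/p}.$$
For any odd monotone function $h$, the product $\sigma h$ has one sign. Hence
$$\|g-h\|_2\ge\min(\|h_0\|_2,\|h_1\|_2)/c\ge\tfrac12t^{1/2-1/p}.$$
Letting $t\to0$ excludes every exponent larger than $(1/2-1/p)/(1-1/p)=\theta$. For $p=2$, the defect tends to zero while $g$ stays at distance at least $1/2$ from all odd monotone functions. Theorem 1 nevertheless applies with its linear rate.

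## 3 Correlations of several observations

Let $(U_i,V_i)$, $i=1,\dots,n$, be independent with copula $C$. For standardized Borel functions $g_1,g_2$ on $(0,1)^n$, define the *$n$-observation correlation*
$$\kappa_{g_1,g_2}(C)=\rho\bigl(g_1(U_1,\dots,U_n),\,g_2(V_1,\dots,V_n)\bigr).\tag{14}$$
Antisymmetric transforms with $n=2$ give population versions of the generalized correlation coefficients of Daniels (1944). The transform $\operatorname{sgn}(u_1-u_2)$ gives Kendall's tau.

### 3.1 Necessary and sufficient conditions

Given $g$, let $\Gamma(u)\in L^2((0,1)^{n-1};\mathbb R^n)$ be the function whose $i$th component is $g$ with its $i$th argument fixed at $u$. It is defined for almost every $u$. Put $\Delta_{u,u'}=\Gamma(u')-\Gamma(u)$, and define the bounded bilinear form
$$\Lambda_C(\alpha,\beta)=\mathbb E\bigl[\alpha(U_1,\dots,U_{n-1})^\top\beta(V_1,\dots,V_{n-1})\bigr].$$
For $n=1$, this is the product of two numbers. Write $\mathcal W_2(X,Y)$ for the quadratic Wasserstein distance between the distributions of $X$ and $Y$.

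**Theorem 3 (Characterization for several observations).** The map (14) is a measure of concordance if and only if the following conditions hold.

1. Almost everywhere, $g_1=g_2=:g$ and $g(\mathbf 1-\boldsymbol u)=-g(\boldsymbol u)$.
2. There is a null set $Z\subset(0,1)$ such that, for all $u<u'$ and $v<v'$ outside $Z$,
$$\Lambda_C(\Delta_{u,u'},\Delta_{v,v'})\ge0\qquad\text{for all }C\in\mathcal C.\tag{15}$$

For $n=2$, (15) is equivalent to
$$\mathcal W_2^2\bigl(\Delta_{u,u'}(U),-\Delta_{v,v'}(U)\bigr)\ge\mathbb E|\Delta_{u,u'}(U)|^2+\mathbb E|\Delta_{v,v'}(U)|^2.\tag{16}$$
If in addition $g$ is antisymmetric, and $Q_{u,u'}$ is the quantile function of $g(u',U)-g(u,U)$, then (15) is equivalent to
$$\int_0^1Q_{u,u'}(t)\,Q_{v,v'}(1-t)\,\mathrm dt\ge0.\tag{17}$$

*Proof.* By the equality case of the Cauchy–Schwarz inequality, condition 1 is equivalent to $\kappa(M)=1$ and $\kappa(W)=-1$. It implies $\kappa(C^\xi)=\chi(\xi)\kappa(C)$. Pointwise convergence of copulas implies weak convergence of their $n$-fold products, so $\mathbb E[g(\boldsymbol U)g(\boldsymbol V)]$ is continuous in $C$ for bounded continuous $g$. By the analogue of (3), it is continuous for all $g\in L^2$. It remains to show that, under 1, coherence is equivalent to 2.

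For an interval $I$ and a translate $I'$ to its right, put $\psi=(1_{I'}-1_I)/|I|$. Let $\varphi$ be another function of this kind, and let
$$H(u,v)=\int_0^u\psi\ \int_0^v\varphi.$$
Then $H\ge0$, and $H$ vanishes on the boundary of the square. Expanding the $n$-fold product of the signed measure $C+sH$ gives
$$\frac{\mathrm d}{\mathrm ds}\kappa(C+sH)\Big|_{s=0}=\Lambda_C\Bigl(\int\psi\Gamma,\int\varphi\Gamma\Bigr).\tag{18}$$
All terms are integrable because $H$ has a bounded density.

Suppose that $\kappa$ is coherent, and put $C_t=(1-t)C+t\Pi$ for $0<t\le1$. For small $s>0$, $C_t+sH$ is a copula dominating $C_t$. Thus (18) is non-negative at $C_t$, and hence at $C$ on letting $t\to0$. Let $Z$ be the complement of the set of Lebesgue points of the Bochner integrable function $\Gamma$. Shrinking the four intervals to $u,u',v,v'\notin Z$ proves (15).

Conversely, assume 2. Since $\int\psi\Gamma$ is an average of increments $\Delta_{u,u'}$ with $u<u'$, the derivative (18) is always non-negative. Let $C\preceq C'$ be checkerboard copulas on the regular $N\times N$ grid. Then
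$$C'-C=\sum_{k,l=1}^{N-1}(C'-C)(k/N,l/N)\,H_{kl},$$
where $H_{kl}$ is built as above from the two cells adjacent to $k/N$ and the two cells adjacent to $l/N$. The coefficients are non-negative, so $\kappa$ increases along the segment from $C$ to $C'$. Checkerboard approximation preserves $\preceq$, and continuity gives coherence on all of $\mathcal C$.

Now let $n=2$. Every coupling of the distributions of $\alpha(U)$ and $\beta(V)$ comes from a copula. To see this, draw the pair from the coupling, and then draw $U$ and $V$ from their conditional distributions given $\alpha(U)$ and $\beta(V)$. Expanding $\mathbb E|\alpha(U)+\beta(V)|^2$ therefore gives
$$2\inf_C\Lambda_C(\alpha,\beta)=\mathcal W_2^2(\alpha(U),-\beta(U))-\mathbb E|\alpha(U)|^2-\mathbb E|\beta(U)|^2,$$
which proves (16). If $g$ is antisymmetric, the two components of each increment are negatives of each other. The minimization is then one-dimensional, and the countermonotone coupling gives (17). ∎

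For $n=2$, condition (15) is the form that the sectionwise monotonicity criterion of Koike and Tsunekawa (2026, Proposition 3.5) takes for correlations; see also Borroni (2019). Conditions (16) and (17) involve the transform alone. Unlike in the case $n=1$, they do not force it to be monotone.

**Example 2 (A non-monotone transform).** Put $x_i=2u_i-1$ and, up to scale, $g=(x_1-x_2)(1+x_1x_2/2)$. This function is odd and antisymmetric. Its derivative in $x_1$ is $1+x_1x_2-x_2^2/2$, which changes sign when $x_2$ is near one. Each increment in $x_1$ is a positive multiple of this derivative at the midpoint. For uniformly distributed $x_2$, the derivative has mean $5/6$ and variance $x_1^2/3+1/45\le16/45$. Since $25/36>16/45$, the Cauchy–Schwarz inequality gives (17). Thus $\kappa_{g,g}\in\mathcal M$.

### 3.2 Checking the conditions

From three observations on, (15) has no efficiently checkable equivalent unless $\mathrm P=\mathrm{NP}$. A hardness result for a different monotonicity property, the data processing inequality, appears in Kong (2026).

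**Proposition 2 (Complexity of the characterization).** Fix $n$. Let $g$ be a non-constant step function on a regular grid in $(0,1)^n$, given by its table of rational values. Deciding whether $\kappa_{g,g}\in\mathcal M$ takes polynomial time for $n\le2$ and is coNP-hard for $n\ge3$.

*Proof.* The conditions of Theorem 3 do not depend on scale, so it suffices to center $g$. Condition 1 is checked directly. Condition 2 says that $\Lambda_C(J_k,J_l)\ge0$ for all $C$ and all jumps $J_k,J_l$ of $\Gamma$. For $n=1$ this is a comparison of signs. For $n=2$ it requires one linear program over doubly stochastic matrices for each pair $(k,l)$.

For hardness it suffices to take $n=3$. Use the cells $I_i^\pm$ from the proof of Theorem 1, with $m\ge2$, and write $i(u)=i$ for $u\in I_i^\pm$. For a non-zero symmetric $m\times m$ matrix $w$, put $L=3\max|w_{ij}|$ and
$$g(u_1,u_2,u_3)=\sigma(u_1)\,w_{i(u_2),i(u_3)}+L\,\sigma(u_2)\,(m-i(u_2)).$$
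This function satisfies condition 1. The jump $J_m$ of $\Gamma$ at $1/2$ has components $(2w,0,0)$. Every other jump has the form
$$J_k(x,y)=\bigl(0,\ L+\sigma(x)d_k(y),\ \sigma(x)d_k(y)\bigr),\qquad|d_k|\le2\max|w_{ij}|.$$
For $k,l\ne m$, we obtain $\Lambda_C(J_k,J_l)\ge L^2-8\max w_{ij}^2\ge0$. The form vanishes if exactly one index is $m$. Finally,
$$\Lambda_C(J_m,J_m)=4m^{-2}\operatorname{tr}(wAwA^\top),\qquad A_{ij}=m\,\mathbb P(i(U)=i,\ i(V)=j).$$
Every doubly stochastic $A$ occurs in this way. Hence $\kappa_{g,g}\in\mathcal M$ if and only if $\operatorname{tr}(wAwA^\top)\ge0$ for all such $A$.

Deciding whether a graph has a cut of at least $K\ge1$ edges is NP-complete (Garey et al., 1976). Double the number of vertices by adding isolated ones, so that some maximum cut has equal sides. Let $d$ be the resulting number of vertices, $P$ the Laplacian and $K^*$ the size of a maximum cut. By convexity, $\max_{y\in[-1,1]^d}y^\top Py=4K^*$.

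Choose $z\in\{-1,1\}^d$ with zero sum. Let $c$ be the least non-negative multiple of $1/(8K)$ with $c^2\ge8(K-1)$; then $c^2<8K$. With $m=2d$, set
$$w=\begin{pmatrix}P&0\\0&-zz^\top\end{pmatrix}+\frac cm\mathbf 1\mathbf 1^\top.$$
The first summand has zero row sums. Split $A$ into four $d\times d$ blocks. Then
$$\operatorname{tr}(wAwA^\top)=c^2+\operatorname{tr}(PA_{11}PA_{11}^\top)+(z^\top A_{22}z)^2-y^\top Py-y'^\top Py',$$
where $y=A_{12}z$ and $y'=A_{21}^\top z$ lie in $[-1,1]^d$. This is at least $c^2-8K^*$. Equality holds when $A_{11}=A_{22}=0$ and $A_{12}=A_{21}^\top$ is a permutation taking $z$ to a maximum cut with equal sides. Thus $\kappa_{g,g}\in\mathcal M$ if and only if $K^*<K$. ∎

### 3.3 Failure of linear stability

Theorem 1 does not extend to two observations, even if the approximating correlation may use any finite number of them.

**Proposition 3 (No power rate for two observations).** For every integer $R\ge2$, there is a two-observation correlation $\kappa$ such that
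$$\inf_{\kappa'\in\mathcal M}\|\kappa-\kappa'\|_{\mathcal C}\le18\cdot2^{-R/2},$$
whereas $\|\kappa-\kappa'\|_{\mathcal C}\ge R^{-5}/500$ for every $\kappa'\in\mathcal M$ of the form (14), for any $n$.

*Proof.* *Step 1: construction.* For $j=0,\dots,R$, let $\phi_j=2^j\sigma1_{\{\omega\le4^{-j}\}}$. These functions are odd and increasing. The maps $b_{jk}(C)=\mathbb E[\phi_j(U)\phi_k(V)]$ are therefore coherent, and $\|b_{jk}\|_{\mathcal C}=b_{jk}(M)=2^{-|j-k|}$. Put $\vartheta=\pi/R$ and
$$g(u_1,u_2)=\sum_{j=0}^R\bigl(\cos(j\vartheta)\phi_j(u_1)+\sin(j\vartheta)\phi_j(u_2)\bigr).$$
The resulting correlation is
$$\kappa=s^{-2}\sum_{j,k}\cos((j-k)\vartheta)\,b_{jk},\qquad s^2=\|g\|_2^2.$$
The Toeplitz matrix $(2^{-|j-k|})$ has symbol $3/(5-4\cos t)$, so its eigenvalues lie in $[1/3,3]$. Hence $(R+1)/3\le s^2\le3(R+1)$.

Write $\kappa=\kappa^+-\kappa^-$ according to the signs of the cosines. Negative cosines require $|j-k|>R/2$. Thus
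$$\lambda:=\kappa^-(M)=\|\kappa^-\|_{\mathcal C}\le6\sum_{d>R/2}2^{-d}\le9\cdot2^{-R/2}.$$
The map $\kappa^+/(1+\lambda)$ belongs to $\mathcal M$ and is within $2\lambda$ of $\kappa$. This proves the first assertion.

*Step 2: the linear part of an approximation.* Let $\kappa'\in\mathcal M$ have the form (14), and put $\delta=\|\kappa-\kappa'\|_{\mathcal C}$. By Theorem 3, its two transforms equal one function $g'$. Take the Hoeffding (1948) decomposition $g'=\sum_Tg'_T$. Here $T$ ranges over the non-empty subsets of $\{1,\dots,n\}$, and $g'_T$ depends only on the coordinates in $T$ and integrates to zero in each of them. Independence of the pairs gives
$$\kappa'(C)=\sum_T\mathbb E[g'_T(\boldsymbol U)g'_T(\boldsymbol V)].$$
Replacing $C$ by $(1-t)\Pi+tC$ multiplies the term for $T$ by $t^{|T|}$.

The terms with $|T|=1$ add up to $\ell(C)=\mathbb E[h(U)^\top h(V)]$ for some $h:(0,1)\to\mathbb R^n$. This map is coherent, because it is the limit of $\kappa'((1-t)\Pi+tC)/t$ as $t\downarrow0$. The other terms satisfy $\|\kappa'-\ell\|_{\mathcal C}\le1-\ell(M)$. Evaluation at $(\Pi+M)/2$ gives
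$$\tfrac12-\delta\le\tfrac12\ell(M)+\tfrac14(1-\ell(M)).$$
Hence $1-\ell(M)\le4\delta$ and $\|\kappa-\ell\|_{\mathcal C}\le5\delta$.

*Step 3: test copulas.* Let $E_j=\{u:4^{-j-1}<\omega(u)\le4^{-j}\}$, and define
$$\psi_j=2^{-j}\sigma\Bigl(\frac{1_{E_j}}{|E_j|}-\frac{1_{E_{j-1}}}{|E_{j-1}|}\Bigr),$$
omitting the second term for $j=0$. Direct calculation gives
$$\int\psi_j\phi_k=1_{\{j=k\}},\quad\int_0^1\psi_j=0,\quad\int_0^u\psi_j\le0,\quad\|\psi_j\|_\infty=\tfrac432^j,\quad\|\psi_j\|_1\le2^{1-j}.$$
Put $c=\frac432^{|j-k|}$. The positive and negative parts of $\psi_j(u)\psi_k(v)/c$ have the same marginal densities, and these are at most one. Complete both parts by the same product density, as in Step 3 of the proof of Theorem 1. We obtain copulas $C_-\preceq C_+$ whose difference has density $\psi_j(u)\psi_k(v)/c$. Evaluating $\ell$ and $\kappa$ on them shows that the vectors $y_j=\int\psi_jh$ satisfy
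$$y_j^\top y_k\ge0,\qquad\bigl|y_j^\top y_k-s^{-2}\cos((j-k)\vartheta)\bigr|\le\tfrac{40}3\,2^{|j-k|}\delta.\tag{19}$$

*Step 4: accumulated rotation.* For $1\le j\le R-1$, put $z_j=y_{j+1}-2\cos(\vartheta)y_j+y_{j-1}$. The corresponding expression vanishes for the vectors $(\cos j\vartheta,\sin j\vartheta)$. Expanding $|z_j|^2$ and applying (19) therefore gives
$$|z_j|^2\le\tfrac{40}3(6+16+8)\delta=400\delta.$$
Summation by parts yields
$$\sum_{j=1}^{R-1}\sin(j\vartheta)z_j=\sin(\vartheta)(y_0+y_R).$$
Since $\sin\vartheta\ge2/R$, it follows that $|y_0+y_R|^2\le100R^4\delta$. But (19) also gives
$$|y_0+y_R|^2\ge|y_0|^2\ge\frac1{3(R+1)}-14\delta.$$
Consequently, $\delta\ge[3(R+1)(100R^4+14)]^{-1}\ge R^{-5}/500$. ∎

## 4 Conclusion and discussion

For a correlation of transformed ranks, three quantities agree up to the factor $15$: its defect in Scarsini's axioms, its distance from all measures of concordance, and its distance from one explicit $\kappa_G$; see Theorem 1. This needs no assumption beyond finite, positive variance. The transforms themselves are stable under an $L^p$ bound with $p>2$, but not under a variance bound alone; see Theorem 2 and Example 1.

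The exact characterization extends to any finite number of observations; see Theorem 3. Two features of the one-observation case are lost along the way. Uniform stability with a power rate fails from two observations on, and checking the conditions becomes coNP-hard from three on; see Propositions 3 and 2.

We do not know the best constant in Theorem 1. It is also open whether a logarithmic stability bound holds for two observations, and whether the linear rate survives for Daniels' antisymmetric transforms, which Proposition 3 does not cover.

## References

Berman, P., Raskhodnikova, S. and Yaroslavtsev, G. (2014). $L_p$-testing. *Proceedings of the 46th ACM Symposium on Theory of Computing*, 164–173.

Borroni, C. G. (2019). Mutual association measures. *Statistical Methods & Applications*, **28**(4), 571–591.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, **96**(3), 559–575.

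Daniels, H. E. (1944). The relation between measures of correlation in the universe of sample permutations. *Biometrika*, **33**(2), 129–135.

Edwards, H. H. and Taylor, M. D. (2009). Characterizations of degree one bivariate measures of concordance. *Journal of Multivariate Analysis*, **100**(8), 1777–1791.

Fuchs, S. and Schmidt, K. D. (2014). Bivariate copulas: Transformations, asymmetry and measures of concordance. *Kybernetika*, **50**(1), 109–125.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, **1**(3), 237–267.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, **19**(3), 293–325.

Hofert, M. and Koike, T. (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. *ASTIN Bulletin*, **49**(3), 885–918.

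Koike, T. and Hofert, M. (2023). Matrix compatibility and correlation mixture representation of generalized Gini's gamma. *Canadian Journal of Statistics*, **51**(4), 1111–1125. Theorem numbering follows arXiv:2011.09053.

Koike, T. and Tsunekawa, H. (2026). A characterization of measures of concordance of degree two. arXiv:2608.17669.

Kong, Y. (2026). Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

McNeil, A. J., Nešlehová, J. G. and Smith, A. D. (2025). Measures and models of non-monotonic dependence. arXiv:2512.10828.

Raymaekers, J. and Rousseeuw, P. J. (2021). Fast robust correlation for high-dimensional data. *Technometrics*, **63**(2), 184–198.

Scarsini, M. (1984). On measures of concordance. *Stochastica*, **8**(3), 201–218.
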